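\documentclass[12pt]{article}
\usepackage{a4wide,mathptmx,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\p}{\mathrm{P}}
\newcommand{\q}{\mathrm{Q}}
\newcommand{\pc}{\mathrm{PC}}
\newcommand{\ub}{\mathrm{UB}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\newcommand{\secref}[1]{\S\,\ref{sec:#1}}

\begin{document}

\title{Sharp Bounds for the Probability of Causation\\
with a Confounded Mediator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data on a mediator can narrow the bounds on the probability that an
exposure caused the outcome in an individual case. The established
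formulae exclude unobserved confounding of mediator and outcome. We
allow arbitrary confounding, together with a direct effect in a
specified fraction of individuals. For any discrete mediator and any
outcome we determine all the joint distributions of the two potential
outcomes that agree with the data. We also obtain sharp bounds, in
closed form, for the probability of causation; these extend to
continuous mediators. The bounds of Dawid, Murtas and Musio are
recovered as a special case, without their assumption of independent
mechanisms. A confounded mediator never raises the lower bound for a
binary outcome, but can do so when the outcome takes three values.
\end{abstract}

\noindent Keywords: Causes of Effects, Coupling, Mediation Analysis,
Probability of Causation, Unobserved Confounding

\section{Introduction}
\label{sec:intro}

A trial can tell us how a drug changes the death rate. A court has to
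decide whether the drug killed a particular person. The first question
is about the effect of a cause, the second about the cause of an
effect, and even a perfect answer to the first leaves the second open.

Suppose that Ann took the drug ($X=1$) and died ($Y=1$). Write $Y_x$
for the outcome she would have under the intervention $X\leftarrow x$.
The \emph{probability of causation}, Pearl's probability of necessity
\cite{pearl99}, is
\begin{equation}
  \label{eq:pc}
  \pc=\p(Y_0=0\mid Y_1=1).
\end{equation}
Here and throughout, $\p$ denotes probability among the exposed members
of a population with which Ann is exchangeable. We ignore sampling
error. Since $Y_0$ and $Y_1$ are never seen together, data will usually
only confine $\pc$ to an interval. We call bounds \emph{sharp} if every
value between them, including the endpoints, arises from a distribution
that agrees with the data and the assumptions.

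Dawid, Murtas and Musio \cite{dmm} showed that the interval can be
shortened if the study also records a mediator $M$. They took $M$ and
$Y$ to be binary, and assumed that there is no direct effect and no
confounding. They proposed the removal of these last two assumptions as
the next step. Confounding is a particular concern, because randomizing
$X$ does nothing to prevent $M$ and $Y$ from having common causes.

We remove both assumptions together, and also the restriction to binary
variables. Our starting observation is elementary. Let $M_x$ be the
mediator under $X\leftarrow x$, and suppose that, with the mediator held
at $m$, exposure alters the outcome in at most a fraction $\eps_m$ of
individuals. Anyone else whose outcome is altered must have $M_0\ne m$
or $M_1\ne m$. So, for any sets $A$, $B$ of outcomes,
\begin{equation}
  \label{eq:idea}
  \p(Y_0\in A,\,Y_1\in B,\,Y_0\ne Y_1)\le
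  \p(M_0\ne m,\,Y_0\in A)+\p(M_1\ne m,\,Y_1\in B)+\eps_m ,
\end{equation}
and the probabilities on the right are estimable. We shall prove that
\emph{recording the mediator imposes no other constraint} on the joint
distribution of $(Y_0,Y_1)$. In particular, no inequality involving two
or more levels of $M$ is needed. Knowledge of how $Y$ responds to
intervention on $M$ enters through one explicit correction.

In \secref{start} we review the existing bounds, and in \secref{conf} we
set out our assumptions. Section~\ref{sec:coupling} solves the coupling
problem on which sharpness depends. In \secref{med} we derive the main
results: the possible joint distributions (Theorem~\ref{thm:joint}) and
the bounds on $\pc$ (Theorem~\ref{thm:pc}). Section~\ref{sec:exp} adds,
for a binary outcome, experiments that set both exposure and mediator.
Section~\ref{sec:disc} discusses what remains open.

\section{Starting Point: An Unconfounded Mediator}
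\label{sec:start}

For a binary outcome put $N=\p(Y_0=0,Y_1=1)$ and
$\tau=\p(Y_1=1)-\p(Y_0=1)$, so that $\pc=N/\p(Y_1=1)$. Without a
mediator the sharp bounds are those of Tian and Pearl \cite{tp}, which
in this notation read
\begin{equation}
  \label{eq:basic}
  \max\{0,\tau\}\le N\le\min\{\p(Y_0=0),\,\p(Y_1=1)\}.
\end{equation}

Now let $M$ be binary, with $Y_x=Y(M_x)$, where $Y(m)$ is the response
to $M\leftarrow m$. The assumption of \cite{dmm} is that
\begin{equation}
  \label{eq:indep}
  X,\quad (M_0,M_1),\quad (Y(0),Y(1))\quad\text{are mutually independent.}
\end{equation}
Name the two levels $m$ and $m'$ so that $p=\p(M_0=m')$ and
$q=\p(M_1=m')$ satisfy $p+q\le1$, and let $r=\p(Y(m)=1)$,
$r'=\p(Y(m')=1)$. The result of \cite{dmm} is that the lower bound in
\eqref{eq:basic} is unchanged, while the upper bound becomes
\begin{equation}
  \label{eq:dmm}
  N\le p\min\{1-r',r\}+q\min\{1-r,r'\}.
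\end{equation}

This analysis has been extended to a partial mediator \cite{mdm}, to
chains of binary mediators \cite{dhm}, and to ordinal outcomes
\cite{ssz}. Upper bounds for mediators with more than two levels are
given in \cite{mlp,sll}. The closest work to ours is that of Demuru,
Musio and Dawid \cite{demuru}, who find sharp bounds for a general
outcome and a binary mediator, complete or partial, when the mediator
and outcome mechanisms are independent. All these analyses exclude
unobserved confounding of $M$ and $Y$. Moreover \eqref{eq:indep}
concerns responses to incompatible interventions, so that no experiment
can verify it; see Robins and Richardson \cite{rr}.

When there is confounding but no direct effect, a randomized $X$ is an
instrument for the effect of $M$ on $Y$. Pearl \cite{pearl95} derived a
testable inequality for this model, and Balke and Pearl \cite{bp}
bounded the effect of $M$. For categorical variables, Song \emph{et
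al.}\ \cite{song} characterize the joint distributions of the responses
$Y(m)$. These do not determine the distribution of $(Y_0,Y_1)$, which is
what we need. Kwon and Roth \cite{kr} give sharp testable implications
of complete mediation, and lower bounds on the fraction of individuals
affected by exposure among those with $M_0=M_1=m$. Those same
individuals are central to our argument. Finally, a given numerical
problem with finitely many levels can be attacked by mathematical
programming \cite{bp,duarte}. Our aim is a general solution.

\section{Unobserved Confounding}
\label{sec:conf}

From now on $M$ takes values in a finite or countable set $\cM$ (but see
\secref{cont}), and $Y$ in any standard Borel space $\cY$. Either may be
a vector. Let $Y(x,m)$ be the response to setting both $X\leftarrow x$
and $M\leftarrow m$, so that $Y_x=Y(x,M_x)$. Put $Z_x=(M_x,Y_x)$, with
values in $\cZ=\cM\times\cY$. \emph{We assume no independence among $X$,
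the $M_x$ and the $Y(x,m)$.} All sets below are measurable.

We generalize \eqref{eq:pc} to
\[
  \pc(F,E)=\p(Z_0\in F\mid Z_1\in E),\qquad F,E\subseteq\cZ,
\]
where $\p(Z_1\in E)>0$. The set $E$ describes what we know about Ann,
which may include full or partial information on her mediator. The set
$F$ describes the counterfactual event of interest. The choice
$F=\{Y=0\}$, $E=\{Y=1\}$ gives \eqref{eq:pc}.

\subsection{Data}
\label{sec:data}

Let $P_x$ be the distribution of $Z_x$ under $\p$. If Ann's exposure is
unconfounded, $P_x$ is the distribution $\Pr(\,\cdot\mid X\leftarrow x)$
of $(M,Y)$ in arm $x$ of a trial. Otherwise we follow \cite{tp} and use
also the observational distribution $\q$ of $(X,M,Y)$, which gives
\[
  P_1=\q(\,\cdot\mid X=1),\qquad
  P_0=\frac{\Pr(\,\cdot\mid X\leftarrow0)-\q(X=0,\ \cdot\,)}{\q(X=1)} .
\]
If we alter the distribution of the potential responses among the
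exposed, keeping $P_0$ and $P_1$ fixed, neither the trial nor the
observational distribution changes. So $P_0$ and $P_1$ carry all the
relevant information in these data.

\subsection{Assumptions}
\label{sec:ass}

For each level $m$ we specify $\eps_m\in[0,1]$ and suppose that
\begin{equation}
  \label{eq:A1}
  \p\{Y(0,m)\ne Y(1,m)\}\le\eps_m .
\end{equation}
Complete mediation is $\eps_m\equiv0$, while $\eps_m\equiv1$ leaves the
direct effect unrestricted. When $\eps_m=0$ we write $Y(m)$ for the
common response.

At any level $m$ we may, but need not, also specify a finite measure
$R_m$ on $\cY$ such that
\begin{equation}
  \label{eq:A2}
  \p\{Y(0,m)\in B\}+\p\{Y(1,m)\in B,\ Y(1,m)\ne Y(0,m)\}\le R_m(B)
  \quad\text{for all }B.
\end{equation}
The left side is the expected number of distinct points of $B$ among
$Y(0,m)$, $Y(1,m)$. We require $R_m(\cY)\ge1+\eps_m$. This loses
nothing, since otherwise \eqref{eq:A2} with $B=\cY$ would allow us to
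reduce $\eps_m$.

When $\eps_m=0$, \eqref{eq:A2} just says that the distribution of $Y(m)$
is at most $R_m$. There are two main uses for this. First, that
distribution may be known from an experiment on the mediator, as in the
designs of \cite{ity}. (If exposure is confounded, the experiment must
record the exposure each subject would have chosen.) We then take $R_m$
to be that distribution, and \eqref{eq:A2} forces equality. Secondly,
the choice $R_m=\Gamma\,P_0(Y\in\cdot\mid M=m)$, with $\Gamma\ge1$,
limits the strength of confounding; it is a one-sided analogue of the
sensitivity model of Tan \cite{tan}.

By a \emph{model} we mean a joint distribution of all the potential
responses under which $Z_x$ has distribution $P_x$, \eqref{eq:A1} holds,
and \eqref{eq:A2} holds wherever $R_m$ is specified.

\subsection{Individuals who must be unaffected}
\label{sec:reduce}

Define a measure $f$ on $\cZ$ by
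\begin{equation}
  \label{eq:f}
  f(M=m,\,Y\in\cdot\,)=
  \bigl\{P_0(M=m,\,Y\in\cdot\,)+P_1(M=m,\,Y\in\cdot\,)-R_m\bigr\}^+ ,
\end{equation}
the positive part of a signed measure, with $f(M=m)=0$ if $R_m$ is not
specified. For a discrete outcome this is
$f(m,y)=\max\{0,P_0(m,y)+P_1(m,y)-R_m(y)\}$. Put
\[
  \alpha=P_0-f,\qquad \beta=P_1-f,\qquad T=1-f(\cZ).
\]
We write $\diag f$ for the image of $f$ under $z\mapsto(z,z)$.

For a distribution $\pi$ of $(Z_0,Z_1)$ with margins $P_0$, $P_1$, let
\[
  \nu_m(B)=P_0(M=m,Y\in B)+P_1(M=m,Y\in B)
  -\pi(M_0=M_1=m,\ Y_0=Y_1\in B).
\]
This is the expected number of distinct points of $B$ among those $Y_x$
for which $M_x=m$. Hence \eqref{eq:A2} implies $\nu_m\le R_m$. By
\eqref{eq:f}, these inequalities, over all specified $R_m$, are together
equivalent to $\pi\ge\diag f$. Thus $f$ counts individuals on whom
exposure can have no effect at all. Also \eqref{eq:A1} implies
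$\pi(M_0=M_1=m,\,Y_0\ne Y_1)\le\eps_m$.

Conversely, suppose that $\pi$ has these two properties. Draw
$(Z_0,Z_1)$ from $\pi$ and set $Y(x,M_x)=Y_x$. If $M_0\ne M_1$, also set
$Y(1-x,M_x)=Y_x$. For $m\notin\{M_0,M_1\}$ give $Y(0,m)$ and $Y(1,m)$ a
common value. This is drawn from $R_m-\nu_m$, normalized, or is
arbitrary if $R_m$ is not specified. Then \eqref{eq:A1} holds. So does
\eqref{eq:A2}, because
\[
  (R_m-\nu_m)(\cY)\ge 1+\eps_m-\pi(m\in\{M_0,M_1\})-\eps_m
  =\pi(m\notin\{M_0,M_1\}).
\]
We have shown the following.

\begin{lemma}
\label{lem:reduce}
The distributions of $(Z_0,Z_1)$ that arise from models are exactly
those of the form $\diag f+\pi'$, where $\pi'$ is a nonnegative measure
with margins $\alpha$, $\beta$ such that
\begin{equation}
  \label{eq:cap}
  \pi'(M_0=M_1=m,\ Y_0\ne Y_1)\le\eps_m\quad\text{for all }m.
\end{equation}
\end{lemma}

In particular there is no model unless $\alpha$ and $\beta$ are
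nonnegative, as we henceforth suppose.

\section{A Coupling Problem}
\label{sec:coupling}

Given a proposed distribution for $(Y_0,Y_1)$, we have to attach
mediators to the outcomes so that each pair $(M_x,Y_x)$ is correctly
distributed, while ties $M_0=M_1$ are as rare as possible on the event
$Y_0\ne Y_1$. Avoiding ties at one level might be expected to force ties
at another. The next lemma shows that it does not.

\begin{lemma}
\label{lem:ties}
Let $U$, $V$ be random elements and $D_m$ $(m\in\cM)$ events on a
probability space $(\Omega,\mu)$. Let $\mu_0$, $\mu_1$ be prescribed
distributions for $(M_0,U)$ and $(M_1,V)$, whose second margins are the
distributions of $U$ and $V$. Put
\[
  e_m=\sup_{A,B}\bigl\{\mu(U\in A,\,V\in B,\,D_m)
  -\mu_0(M_0\ne m,\,U\in A)-\mu_1(M_1\ne m,\,V\in B)\bigr\}.
\]
Any $M_0$, $M_1$ having the prescribed distributions, on an extension of
the space, satisfy
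\begin{equation}
  \label{eq:ties}
  \mu(M_0=M_1=m,\ D_m)\ge e_m .
\end{equation}
There is one such pair for which equality holds for every $m$.
\end{lemma}

By rescaling, the same holds for any finite measure $\mu$.

\begin{proof}
On $\{U\in A,V\in B\}\cap D_m$ we have $M_0\ne m$, or $M_1\ne m$, or
$M_0=M_1=m$. This gives \eqref{eq:ties}. Let $a_m=\mu_0(M_0=m\mid U)$
and $b_m=\mu_1(M_1=m\mid V)$. Drawing $M_0$, $M_1$ from the probability
vectors $a$, $b$ gives a pair with the prescribed distributions, so
\eqref{eq:ties} shows that $e:=\sum_m e_m\le1$. It suffices to find a
pair for which the left sides of \eqref{eq:ties} sum to at most $e$. We
number the levels $1,2,\ldots$

\medskip\noindent\emph{Step 1.} Any two probability vectors $\xi$,
$\eta$ have a coupling, depending measurably on them, in which a tie at
$m$ has probability $(\xi_m+\eta_m-1)^+$ for every $m$. This is a
familiar fact, which can be seen by rotating a circle.

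Suppose first that $\xi_m+\eta_m\le1$ for all $m$. Let $S_m$, $S'_m$ be
the partial sums of $\xi$, $\eta$, with $S_0=S'_0=0$. For all $m,k$,
\[
  (S_m-S_{k-1})+(S'_k-S'_{m-1})\le1 .
\]
For $m=k$ this is the hypothesis, and otherwise one bracket is
nonpositive. So $\theta=\sup_m(S_m-S'_{m-1})$ satisfies
$[S'_{k-1}+\theta,\,S'_k+\theta)\subseteq[S_k,\,S_{k-1}+1)$ for every
$k$. Choose a uniform point of $\mathbb R/\mathbb Z$. Let $M_0=k$ if it
falls in $[S_{k-1},S_k)$, and $M_1=k$ if it falls in
$[S'_{k-1}+\theta,S'_k+\theta)$. There are no ties.

Otherwise $\delta=\xi_k+\eta_k-1>0$ for exactly one $k$. Assign
probability $\delta$ to a tie at $k$, and subtract it from $\xi_k$ and
$\eta_k$. What remains, if anything, falls under the first case after
normalization.

\medskip\noindent\emph{Step 2.} We use a separation argument in the
manner of Strassen \cite{strassen}. Let $\cK$ consist of all pairs
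$(\xi,\eta)$ of random nonnegative sequences on $\Omega$ with
$\sum_m\xi_m\le1$ and $\sum_m\eta_m\le1$. It is a bounded closed convex
subset of the Hilbert space $L^2(\Omega;\ell^2)^2$, hence weakly
compact. On $\cK$ define
\[
  c(\xi,\eta)=\ex\sum_m\one_{D_m}(\xi_m+\eta_m-1)^+ .
\]
At most one summand is positive, so the sum can be replaced by a
supremum. Thus $c$ is convex and Lipschitz, and therefore weakly lower
semicontinuous. It follows that
\[
  \mathcal C=\bigl\{(\ex[\xi\mid U],\ \ex[\eta\mid V],\ z):
  (\xi,\eta)\in\cK,\ z\ge c(\xi,\eta)\bigr\}
\]
is closed and convex. If $(a,b,e)\in\mathcal C$, the corresponding $\xi$
and $\eta$ each sum to $1$ almost surely. Applying Step~1 at each point
of $\Omega$ then gives the required pair.

Suppose instead that $(a,b,e)\notin\mathcal C$. Then there are
square-integrable $\ell^2$-valued functions $\phi$ of $U$ and $\psi$ of
$V$, and a number $\lambda$, such that
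\begin{equation}
  \label{eq:sep}
  \ex\langle\phi,a\rangle+\ex\langle\psi,b\rangle-\lambda e>
  \ex\langle\phi,\xi\rangle+\ex\langle\psi,\eta\rangle
  -\lambda c(\xi,\eta)
  \quad\text{for all }(\xi,\eta)\in\cK .
\end{equation}
Here $\lambda\ge0$, since $z$ is unbounded above in $\mathcal C$.

\medskip\noindent\emph{Step 3.} We derive a contradiction using only the
two largest entries of $\phi$ and of $\psi$. Adjoin a dummy level $0$,
with $\phi_0=\psi_0=0$. As $\phi\in\ell^2$, it now has a largest entry
$\phi^*$; let $g=g(U)$ be the first index at which this is attained. If
$g\ne0$, the remaining entries also have a maximum, which we write as
$\phi^*-s$. If $g=0$ put $s=0$. Note that $0\le s\le\phi^*$. Define
$\psi^*$, $h=h(V)$ and $t$ from $\psi$ in the same way. Since $a$ and
$b$ are probability vectors,
\begin{equation}
  \label{eq:top}
  \langle\phi,a\rangle\le\phi^*-\sum_{m\ge1}\one_{g=m}\,s(1-a_m),
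  \qquad
  \langle\psi,b\rangle\le\psi^*-\sum_{m\ge1}\one_{h=m}\,t(1-b_m).
\end{equation}

Take $\xi$, $\eta$ to be the unit vectors at $g$, $h$, the dummy level
corresponding to the zero vector. Modify this choice on each event
$G_m=\{g=h=m\}\cap D_m$, $m\ge1$. There we can keep the tie, at cost
$\lambda$; or move $\xi$ to its second best index, at cost $s$; or move
$\eta$ likewise, at cost $t$. Taking the cheapest option makes the right
side of \eqref{eq:sep} equal to
\[
  \ex\phi^*+\ex\psi^*-\sum_{m\ge1}\ex\bigl[\one_{G_m}\min\{\lambda,s,t\}\bigr].
\]
Together with \eqref{eq:top}, this gives
\begin{equation}
  \label{eq:contra}
  \lambda e<\sum_{m\ge1}\ex\bigl[\one_{G_m}\min\{\lambda,s,t\}
  -\one_{g=m}\,s(1-a_m)-\one_{h=m}\,t(1-b_m)\bigr].
\end{equation}
Now $\min\{\lambda,s,t\}=\int_0^\lambda\one_{s>\theta,\,t>\theta}\,d\theta$,
while $s\ge\int_0^\lambda\one_{s>\theta}\,d\theta$, and similarly for
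$t$. So the $m$th term of \eqref{eq:contra} is at most the integral,
over $0\le\theta\le\lambda$, of the expression in the definition of
$e_m$, evaluated at
\[
  A=\{g=m,\ s>\theta\},\qquad B=\{h=m,\ t>\theta\}.
\]
That term is therefore at most $\lambda e_m$. Summing over $m$
contradicts \eqref{eq:contra}.
\end{proof}

\section{Mediation Analysis}
\label{sec:med}

\subsection{The joint distribution of the outcomes}
\label{sec:joint}

Let $\gamma$ be a proposed distribution for $(Y_0,Y_1)$, with the
correct margins. Subtract from it the $(Y_0,Y_1)$-margin of $\diag f$,
and call the result $\gamma'$. Off the diagonal, $\gamma'$ agrees with
$\gamma$. By Lemma~\ref{lem:reduce}, $\gamma$ arises from a model just
when $\gamma'$ is nonnegative and extends to a measure $\pi'$ with
margins $\alpha$, $\beta$ satisfying \eqref{eq:cap}. Apply
Lemma~\ref{lem:ties} with
\[
  \mu=\gamma',\quad (U,V)=(Y_0,Y_1),\quad
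  (\mu_0,\mu_1)=(\alpha,\beta),\quad D_m=\{Y_0\ne Y_1\}.
\]
It shows that the extension exists just when $e_m\le\eps_m$ for every
$m$. This proves our first main result.

\begin{theorem}
\label{thm:joint}
A distribution $\gamma$ with margins $P_0(Y\in\cdot\,)$ and
$P_1(Y\in\cdot\,)$ is the distribution of $(Y_0,Y_1)$ in some model if
and only if, for all $A,B\subseteq\cY$ and all $m\in\cM$,
\begin{align}
  \gamma(Y_0=Y_1\in B)&\ge f(Y\in B),\label{eq:j1}\\
  \gamma(Y_0\in A,\,Y_1\in B,\,Y_0\ne Y_1)&\le
  \alpha(M\ne m,\,Y\in A)+\beta(M\ne m,\,Y\in B)+\eps_m .\label{eq:j2}
\end{align}
\end{theorem}

If no $R_m$ is specified then $f=0$, and these conditions reduce to
\eqref{eq:idea}.

\subsection{Bounds in closed form}
\label{sec:closed}

Fix $F$ and $E$. By Lemma~\ref{lem:reduce}, the numerator of $\pc(F,E)$
is $f(F\cap E)+n$, where $n=\pi'(F\times E)$. Write $F_1=F$, $F_0=F^c$,
$E_1=E$, $E_0=E^c$. The entries $n_{ij}=\pi'(F_i\times E_j)$ are
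\begin{equation}
  \label{eq:table}
  n_{11}=n,\quad n_{10}=\alpha(F)-n,\quad n_{01}=\beta(E)-n,\quad
  n_{00}=T-\alpha(F)-\beta(E)+n .
\end{equation}
Let $w=\alpha\wedge\beta$ be the largest measure below both $\alpha$ and
$\beta$, and put $w^m_{ij}=w(F_i\cap E_j,\,M=m)$. For a set $C$ of cells
of this $2\times2$ table, let $I(C)$ and $J(C)$ be the rows and columns
that it meets. We claim that a value $n$ is possible if and only if the
entries \eqref{eq:table} are nonnegative and, for all $m$ and $C$,
\begin{equation}
  \label{eq:cells}
  \sum_{(i,j)\in C}(n_{ij}-w^m_{ij})\le
  \sum_{i\in I(C)}\alpha(F_i,\,M\ne m)
  +\sum_{j\in J(C)}\beta(E_j,\,M\ne m)+\eps_m .
\end{equation}

For necessity, divide up the mass that $\pi'$ gives to the cells of $C$.
The parts with $M_0\ne m$ and with $M_1\ne m$ are bounded by the two
sums on the right. The part with $M_0=M_1=m$ and $Y_0\ne Y_1$ is at most
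$\eps_m$. The rest has $M_0=m$ and $Z_0=Z_1$. The diagonal part of
$\pi'$ lies below both margins, so this contributes at most $w^m_{ij}$
to cell $(i,j)$.

For sufficiency, let $\Omega=\{0,1\}^2\times[0,1]$, with coordinates
$(U,V,\theta)$, and let $\mu$ be the product of $(n_{ij})$ and Lebesgue
measure. Put
\[
  \mu_0(m,i)=\alpha(F_i,\,M=m),\quad \mu_1(m,j)=\beta(E_j,\,M=m),\quad
  D_m=\{\theta\,n_{UV}>w^m_{UV}\}.
\]
Then $D_m$ has mass $(n_{ij}-w^m_{ij})^+$ in cell $(i,j)$. Given $A$ and
$B$, apply \eqref{eq:cells} to the set of cells of $A\times B$ in which
this mass is positive. We find $e_m\le\eps_m$. Take the pair $M_0$,
$M_1$ supplied by Lemma~\ref{lem:ties}.

It remains to attach outcomes. The event
$\{U=i,\,V=j,\,M_0=M_1=m\}\setminus D_m$ has mass at most $w^m_{ij}$. On
it, give $Z_0$ and $Z_1$ a common value, drawn from $w$ conditioned on
$F_i\cap E_j\cap\{M=m\}$. These subsets of $\cZ$ are disjoint, so the
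common values together make up a measure $d\le w$. Everywhere else, draw
$Z_0$ from $\alpha-d$ conditioned on $F_U\cap\{M=M_0\}$, and
independently draw $Z_1$ from $\beta-d$ conditioned on
$E_V\cap\{M=M_1\}$. The part of $\{U=i,M_0=m\}$ treated in this second
way has mass exactly $(\alpha-d)(F_i,\,M=m)$. Hence $Z_0$ has margin
$\alpha$, and likewise $Z_1$ has margin $\beta$. The resulting $\pi'$
has the table \eqref{eq:table}. A tie at $m$ with $Y_0\ne Y_1$ can occur
only on $D_m$, so \eqref{eq:cap} holds. This proves the claim.

To make \eqref{eq:cells} explicit, define
\begin{align*}
  k_m(F,E)&=\alpha(F,\,M\ne m)+\beta(E,\,M\ne m)+w(F\cap E,\,M=m),\\
  u_m&=k_m(F,E),\\
  v_m&=k_m(F^c,E^c)+\alpha(F)+\beta(E)-T,\\
  \sigma_m&=k_m(\cZ,\cZ)-T+\eps_m .
\end{align*}
The claim with $F=E=\cZ$ shows that a model exists just when
$\sigma_m\ge0$ for all $m$. In that case, for any $F$ and $E$, the
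possible $n$ form a nonempty closed interval, because all the conditions
are weak inequalities, linear in $n$. The upper endpoint is determined
by $n_{10}\ge0$, $n_{01}\ge0$, and those instances of \eqref{eq:cells}
in which $n$ has a positive coefficient. For each $m$ there are five of
these, listed in Table~\ref{tab:ub}. Replacing $F$ by $F^c$ gives the
lower bound. We thus have our second main result.

\begin{table}[tb]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l}
  Cells $C$ & Upper bound for $n$\\ \hline
  $11$ & $u_m+\eps_m$\\
  $00$ & $v_m+\eps_m$\\
  $11,\ 00$ & $\frac12(u_m+v_m+\eps_m)$\\
  $11,\ 00,\ 01$ & $\alpha(F)+\sigma_m-w(F\setminus E,\,M=m)$\\
  $11,\ 00,\ 10$ & $\beta(E)+\sigma_m-w(E\setminus F,\,M=m)$
\end{tabular}
\caption{The five upper bounds supplied by level $m$ of the mediator}
\label{tab:ub}
\end{table}

\begin{theorem}
\label{thm:pc}
A model exists if and only if $\alpha\ge0$, $\beta\ge0$, and
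$\sigma_m\ge0$ for all $m$. Suppose this holds. Let $\ell_m(F,E)$ be the
smallest entry of Table~\ref{tab:ub}, and put
\[
  \ub(F,E)=f(F\cap E)+
  \min\Bigl\{\alpha(F),\ \beta(E),\ \inf_m\ell_m(F,E)\Bigr\}.
\]
Then, for any $F$ and any $E$ with $P_1(E)>0$, the following bounds are
sharp:
\begin{equation}
  \label{eq:main}
  1-\frac{\ub(F^c,E)}{P_1(E)}\ \le\ \pc(F,E)\ \le\
  \frac{\ub(F,E)}{P_1(E)} .
\end{equation}
\end{theorem}

For a discrete outcome with $f=0$ and $\eps_m=0$, the condition
$\sigma_m\ge0$ reads $\sum_y\max_xP_x(m,y)\le1$. This is the
instrumental inequality of \cite{pearl95}.

\subsection{Binary outcome}
\label{sec:binary}

For a binary outcome, with $F=\{Y=0\}$ and $E=\{Y=1\}$, we have
\begin{equation}
  \label{eq:uv}
  \begin{aligned}
  u_m&=\alpha(M\ne m,\,Y=0)+\beta(M\ne m,\,Y=1),\\
  v_m&=\alpha(M\ne m,\,Y=1)+\beta(M\ne m,\,Y=0)+\tau .
  \end{aligned}
\end{equation}
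Here it is quickest to use Theorem~\ref{thm:joint}. The off-diagonal
entries of $\gamma$ are $N$ and $N-\tau$, and must be nonnegative.
Condition \eqref{eq:j1} says that $N\le\alpha(Y=0)$ and
$N\le\beta(Y=1)$. Condition \eqref{eq:j2} reduces to the first three
rows of Table~\ref{tab:ub}, according as $A\times B$ contains one, the
other, or both of the off-diagonal cells.

\begin{corollary}
\label{cor:binary}
If the outcome is binary and a model exists, the sharp bounds are
\[
  \max\{0,\tau\}\le N\le\min\Bigl\{\alpha(Y=0),\ \beta(Y=1),\
  \inf_m\min\bigl\{u_m+\eps_m,\ v_m+\eps_m,\
  \tfrac12(u_m+v_m+\eps_m)\bigr\}\Bigr\}.
\]
\end{corollary}

So the lower bound in \eqref{eq:basic} cannot be raised, however many
levels the mediator has, even when the distribution of every $Y(m)$ is
known.

\subsection{Binary mediator}
\label{sec:recover}

Let $M$ be a binary complete mediator, let $Y$ be arbitrary, and let
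$R_m$ be the distribution of $Y(m)$. Suppose that, at both levels,
\begin{equation}
  \label{eq:agree}
  P_x(M=m,\,Y\in\cdot\,)=P_x(M=m)\,R_m\qquad(x=0,1).
\end{equation}
This says that observing $M=m$ and setting $M\leftarrow m$ lead to the
same distribution for $Y$. It follows from \eqref{eq:indep}, but unlike
\eqref{eq:indep} it can be checked by experiment.

Take $m$, $m'$, $p$, $q$ as in \secref{start}. Then $f$ equals
$(1-p-q)R_m$ at level $m$ and vanishes at level $m'$. At the levels
$(m,m')$, the measure $\alpha$ is therefore $(qR_m,\,pR_{m'})$, and
$\beta$ is $(pR_m,\,qR_{m'})$. For $F=\{Y\in A\}$ and $E=\{Y\in B\}$,
with $A$ and $B$ disjoint, we find
\begin{align*}
  \alpha(F)&=pR_{m'}(A)+qR_m(A), & u_m&=pR_{m'}(A)+qR_{m'}(B),\\
  \beta(E)&=pR_m(B)+qR_{m'}(B), & u_{m'}&=pR_m(B)+qR_m(A).
\end{align*}
Taking the least of these four numbers, Theorem~\ref{thm:pc} gives
\begin{equation}
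  \label{eq:recover}
  \p(Y_0\in A,\,Y_1\in B)\le
  p\min\{R_{m'}(A),R_m(B)\}+q\min\{R_m(A),R_{m'}(B)\}.
\end{equation}
This value is attained under \eqref{eq:indep}. Let $(M_0,M_1)$ equal
$(m',m)$, $(m,m')$, $(m,m)$ with probabilities $p$, $q$, $1-p-q$.
Independently, let $(Y(m'),Y(m))$ give $A\times B$ and $B\times A$ the
largest probabilities that the margins allow. The two requirements are
compatible because $A$ and $B$ are disjoint.

\begin{corollary}
\label{cor:recover}
For a binary complete mediator satisfying \eqref{eq:agree}, and disjoint
$A$ and $B$, the best upper bound is \eqref{eq:recover}, whether or not
\eqref{eq:indep} is assumed.
\end{corollary}

For a binary outcome \eqref{eq:recover} is \eqref{eq:dmm}. So
Corollaries~\ref{cor:binary} and~\ref{cor:recover} yield both bounds of
\cite{dmm} without \eqref{eq:indep}. For a general outcome,
Corollary~\ref{cor:recover} shows that the sharp upper bound for
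complete mediation in \cite{demuru} also needs only \eqref{eq:agree}.

\subsection{Continuous mediator}
\label{sec:cont}

Let $\cM$ now be any standard Borel space, with $R_m$ depending
measurably on $m$. Let $\cM^*$ be the countable set of levels with
$P_0(M=m)+P_1(M=m)>0$, and define $f$ by \eqref{eq:f} on these levels
and as zero elsewhere. \emph{Theorem~\ref{thm:pc} remains true, with $m$
ranging over $\cM^*$.}

The necessity arguments are unchanged. For sufficiency, when applying
Lemma~\ref{lem:ties}, merge the levels outside $\cM^*$ into one new
label for $M_0$ and a different new label for $M_1$. If either label
occurs, $Z_0$ and $Z_1$ are then drawn independently, and at least one
of the two mediators has an atomless distribution. So in that case
$M_0\ne M_1$ almost surely. Fill in the responses as in \secref{reduce},
using one further uniform variable for all the unvisited levels. For
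$m\notin\cM^*$ we have $\nu_m=0$, so \eqref{eq:A2} holds. The resulting
model has no direct effect at any level outside $\cM^*$.

\subsection{Examples}
\label{sec:examples}

In these examples Ann's exposure is unconfounded and her mediator is not
observed.

\paragraph{Allowing a direct effect.} In the example of \cite{dmm}, the
probability of $M=1$ is $0.025$ without the drug and $0.25$ with it. In
both arms the death rate is $0.1$ when $M=0$ and $0.9$ when $M=1$. We
use only these trial data, so that $f=0$, and take $\eps_m\equiv\eps$.
Then $P_1(Y=1)=0.30$, $\tau=0.18$, $u_0=v_0=0.2275$ and
$u_1=v_1=0.9525$. Corollary~\ref{cor:binary} gives
\[
  0.60\le\pc\le\min\{1,\ (0.2275+\eps/2)/0.30\}.
\]
For $\eps=0$ this is the interval $[0.60,\,0.76]$ of \cite{dmm}, now
valid under arbitrary confounding of $M$ and $Y$. The upper bound is
informative exactly when $\eps<0.145$.

\paragraph{Limiting the confounding.} Change the probabilities of $M=1$
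to $0.05$ and $0.5$, and the death rates to $0.1$ and $0.5$. The overall
death rates are again $0.12$ and $0.30$. With $\eps_m\equiv0$ and
$R_m=\Gamma P_0(Y\in\cdot\mid M=m)$ we have
$f(Y=1)=(0.145-0.1\,\Gamma)^+$ and $u_0=0.275$, and obtain
\[
  0.60\le\pc\le\min\{0.155+0.1\,\Gamma,\ 0.275\}/0.30 .
\]
At $\Gamma=1$ the upper bound is $0.85$, in agreement with
\eqref{eq:dmm}. It reaches $11/12$ at $\Gamma=1.2$, and no further
confounding can increase it. So in general \eqref{eq:dmm} cannot safely
be computed from the trial alone.

\paragraph{Raising the lower bound.} Now suppose that the trial
distinguishes two causes of death, as in Table~\ref{tab:three}, and that
$M$ is a complete mediator. We know only that Ann died, and ask whether
she would otherwise have lived.

\begin{table}[htb]
\centering
\begin{tabular}{lccc}
  & Live, $M=0$ & Fatal clot, $M=1$ & Fatal bleed, $M=1$\\
  Exposed & 0.70 & 0.02 & 0.28\\
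  Unexposed & 0.80 & 0.16 & 0.04
\end{tabular}
\caption{A trial with a three-valued outcome (other combinations have
probability $0$)}
\label{tab:three}
\end{table}

The risk ratio for death is $1.5$, so \eqref{eq:basic} gives only
$\pc\ge1/3$. Let $E=F^c$ be the event of death. Then
$\ub(F^c,E)=k_1(E,E)=0.02+0.04$ and $\ub(F,E)=0.30$, so that
\[
  0.80\le\pc\le1 .
\]
The mediator here establishes causation on the balance of probabilities,
although the risk ratio is below $2$. With independent mechanisms, a
binary complete mediator never raises the lower bound when $F$ and $E$
are complementary sets of outcomes \cite{demuru}. There is no conflict,
since in Table~\ref{tab:three} the outcome depends on $X$ given $M$,
which rules out independence.

\section{Additional Experimental Information}
\label{sec:exp}

If a direct effect is suspected, the natural further experiment is one
that sets both $X$ and $M$. Let the outcome be binary and the mediator
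discrete. We keep \eqref{eq:A1}, but in place of \eqref{eq:A2} suppose
that we know
\[
  r_{xm}=\p\{Y(x,m)=1\}\qquad(x=0,1;\ m\in\cM).
\]
We assume that some distribution agrees with all this information. Put
\begin{equation}
  \label{eq:kappa}
  \kappa_m=\tfrac12(r_{0m}+r_{1m}-\eps_m),\qquad
  R_m(0)=1-\kappa_m,\qquad R_m(1)=r_{0m}+r_{1m}-\kappa_m ,
\end{equation}
and define $f$, $\alpha$, $\beta$, $u_m$, $v_m$ from these $R_m$ as
before. Since $\eps_m\ge|r_{1m}-r_{0m}|$, we have $r_{xm}\ge\kappa_m$.

Fix a distribution $\pi$ for $(Z_0,Z_1)$ with margins $P_0$, $P_1$,
realized on an atomless probability space. The responses can be filled
in separately for each $m$. Let $L_x=\{M_x=m,Y_x=1\}$, and let $K_x$ be
the complement of $\{M_x=m,Y_x=0\}$. We need events $H_x=\{Y(x,m)=1\}$,
of probability $r_{xm}$, with $L_x\subseteq H_x\subseteq K_x$.
Consistency of the data ensures that $\p(L_x)\le r_{xm}\le\p(K_x)$.
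Condition \eqref{eq:A1} is equivalent to $\p(H_0\cap H_1)\ge\kappa_m$.

The inclusions show that $\p(H_0\cap H_1)$ cannot exceed any of
\begin{equation}
  \label{eq:four}
  \p(K_0\cap K_1),\quad r_{1m}-\p(L_1\setminus K_0),\quad
  r_{0m}-\p(L_0\setminus K_1),\quad r_{0m}+r_{1m}-\p(L_0\cup L_1).
\end{equation}
The least of these is attained. To see this, put $s_x=r_{xm}-\p(L_x)$.
Let $t_x$ be the probability of $(L_{1-x}\cap K_x)\setminus L_x$, and
$z$ that of $(K_0\cap K_1)\setminus(L_0\cup L_1)$. Form an event $G$
from $L_0\cap L_1$ and parts of these three disjoint events, of
respective probabilities
\[
  \min\{s_0,t_0\},\qquad\min\{s_1,t_1\},\qquad
  \min\{z,\,(s_0-t_0)^+,\,(s_1-t_1)^+\}.
\]
Then $G\subseteq K_x$ and $\p(G\setminus L_x)\le s_x$, so $G\cup L_x$
can be enlarged within $K_x$ to an event $H_x$ of probability $r_{xm}$.
Moreover $\p(G)-\p(L_0\cap L_1)$ equals one of $t_0+t_1+z$, $s_1+t_0$,
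$s_0+t_1$, $s_0+s_1$. In these four cases $\p(G)$ equals the
corresponding number in \eqref{eq:four}, and $G\subseteq H_0\cap H_1$.

Thus $\pi$ is possible just when, for every $m$, all four numbers in
\eqref{eq:four} are at least $\kappa_m$. The first and last of these
conditions say that $\nu_m\le R_m$. As in \secref{reduce}, this means
that $\pi=\diag f+\pi'$ with $\pi'\ge0$. The other two say that
\begin{equation}
  \label{eq:twocaps}
  \begin{aligned}
  \pi'(M_0=M_1=m,\ Y_0=0,\ Y_1=1)&\le r_{1m}-\kappa_m,\\
  \pi'(M_0=M_1=m,\ Y_0=1,\ Y_1=0)&\le r_{0m}-\kappa_m .
  \end{aligned}
\end{equation}

The $(Y_0,Y_1)$-table of $\pi'$ is nonnegative just when
$\max\{0,\tau\}\le N\le\min\{\alpha(Y=0),\beta(Y=1)\}$. By
\eqref{eq:uv}, conditions \eqref{eq:twocaps} further imply
$N\le u_m+r_{1m}-\kappa_m$ and $N\le v_m+r_{0m}-\kappa_m$. Conversely,
suppose $N$ satisfies all these inequalities. Apply Lemma~\ref{lem:ties}
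to the product of that table with Lebesgue measure on $[0,1]$, with
$(\mu_0,\mu_1)=(\alpha,\beta)$. Let $D_m$ consist of a part of cell
$(0,1)$ of mass $(N-r_{1m}+\kappa_m)^+$ and a part of cell $(1,0)$ of
mass $(N-\tau-r_{0m}+\kappa_m)^+$. These masses are at most $u_m$ and
$v_m-\tau$ respectively. The two cells share no row or column, so
$e_m=0$. We can therefore avoid all ties at $m$ on $D_m$, which gives
\eqref{eq:twocaps}.

\begin{theorem}
\label{thm:exp}
Let the outcome be binary, and let $P_0$, $P_1$ and all the $r_{xm}$ be
known and compatible with \eqref{eq:A1}. With $R_m$ given by
\eqref{eq:kappa}, and $\Delta_m=r_{1m}-r_{0m}$, the sharp bounds are
\[
  \max\{0,\tau\}\le N\le\min\Bigl\{\alpha(Y=0),\ \beta(Y=1),\
  \inf_m\Bigl(u_m+\frac{\eps_m+\Delta_m}2\Bigr),\
  \inf_m\Bigl(v_m+\frac{\eps_m-\Delta_m}2\Bigr)\Bigr\}.
\]
\end{theorem}

\subsection{Example}

Return to the second example of \secref{examples}, and suppose that the
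further experiment finds $r_{x0}=0.1$ and $r_{x1}=0.5$ for both values
of $x$. There is then no direct effect on average, although individual
direct effects could be cancelling out. With $\eps_m\equiv\eps$ we have
$f(Y=1)=(0.045-\eps/2)^+$, and Theorem~\ref{thm:exp} gives
$0.60\le\pc\le\min\{1,\ 0.85+\eps/0.60\}$.

\section{Discussion}
\label{sec:disc}

We have determined what a mediator reveals about individual causation
when it may be confounded and may transmit only part of the effect. The
answer has a closed form because, by Lemma~\ref{lem:ties}, the levels of
the mediator can be examined one at a time. The bounds of \cite{dmm} are
the special case of binary variables, no direct effect, and agreement
between observation and experiment. Theorems~\ref{thm:pc}
and~\ref{thm:exp} show exactly how those bounds change as each condition
is relaxed.

Sharpness is always relative to the assumptions made. Outside the case
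of Corollary~\ref{cor:recover}, someone prepared to assume independent
mechanisms may obtain narrower bounds. We have used only two levels of
exposure, and under confounding further arms of a trial could carry more
information. Several mediators can be treated as one vector, but this
ignores any known causal structure among them. Finally,
Theorem~\ref{thm:exp} is confined to a binary outcome: for other
outcomes, in the presence of a direct effect, our results use
experiments on the mediator only through \eqref{eq:A2}. We do not know
whether these wider problems have equally explicit solutions.

\end{document}
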